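# How Wide Can the Band Be? A Sharp Threshold for Shallow Sigmoid Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a shallow sigmoid network with $d$ hidden units whose weights and biases are drawn uniformly from $[-\lambda,\lambda]$, with no restriction on the output weights. Li, Sonoda, Cao, Wang and Liang proposed an error lower bound for bandlimited networks that decreases with $\lambda$. We prove a lower bound in the opposite direction and match it with an upper bound. On $[-1,1]$ there is a sharp threshold at $\lambda=d\ln d$. For $\lambda=\kappa d\ln d$, the worst-case error on the unit ball of $H^s$, $s\ge1$, is $d^{-1-(s-1)(1-\kappa)_++o(1)}$. A fixed nonconstant analytic target has error at most $\exp(-d^{1-\kappa-o(1)})$ if $\kappa<1$, and at least $c/d$ if $\kappa>1$. The threshold comes from the saturated units, which act as a random Müntz system. The $c/d$ lower bound extends to every input dimension.

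## 1. Introduction

A network with random hidden parameters is trained by linear least squares, so its main design choice is the range from which those parameters are drawn. We consider

$$g(x)=c_0+\sum_{j=1}^d c_j\,\sigma(a_jx-b_j),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad x\in K=[-1,1],$$

built in two steps.

- **Step I.** Draw the pairs $(a_j,b_j)$ independently and uniformly from $V=[-\lambda,\lambda]^2$.
- **Step II.** Choose real $c_0,\dots,c_d$ to minimize $\|f-g\|_{L^2(K)}$. Call the minimum $\mathcal E(f)$.

This is the activation and sampling scheme in the main experiments of Li et al. (2023). Their theorem, stated for self-admissible activations, bounds the error below by the ridgelet energy of $f$ outside $V$, independently of $d$.

That bound cannot hold with free output weights. For a self-admissible Gaussian derivative, the ridgelet transform of a nonzero function in $L^2(K)$ is real-analytic and not identically zero. It cannot vanish outside $V$, so the asserted bound is positive. It cannot vanish on $V$ either, so the units from $V$ span a dense subspace. This density is classical (Stinchcombe & White, 1990; Hornik, 1993).

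What remains is the question of how the error depends jointly on $\lambda$ and a finite $d$, which Li et al. leave open. We determine when, and by how much, a wide band does harm.

**Main Theorem (simplified).** *Fix $\kappa>0$ and $s\ge1$, and let $\lambda=\kappa d\ln d$. As $d\to\infty$, in probability,*

$$\sup_{\|f\|_{H^s(K)}\le1}\mathcal E(f)=d^{-1-(s-1)(1-\kappa)_++o(1)}.$$

*For each nonconstant real-analytic $f$ on $K$,*

$$\mathcal E(f)\le\exp(-d^{1-\kappa-o(1)})\quad(\kappa<1),\qquad \mathcal E(f)=d^{-1+o(1)}\quad(\kappa>1).$$

The Sobolev exponent falls linearly from the optimal value $s$ to $1$ as $\kappa$ goes from $0$ to $1$. For $s>1$ the error exceeds the Kolmogorov width $d^{-s}$ by a power of $d$, so the dimension of the span does not explain it.

**Remarks on scope.** Lower bounds for polynomially bounded output weights are much easier, but they miss the threshold (Corollary 1). In dimension two and higher we prove only a lower bound (Corollary 2).

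**Notation.** We write $\ell=\ln d$, $\|\cdot\|$ for the $L^2(K)$ norm, $\mathcal G$ for the space of networks $g$, and $\mathcal E_s$ for the supremum above. "Whp" means with probability tending to one. Constants $c,C$ may depend on fixed parameters, but not on $d$, $\lambda$ or the sample. We always take $d$ large.

## 2. Sigmoid Units and Exponential Sums

Put

$$\beta_j=b_j/a_j,\qquad \mu_j=a_j\operatorname{sgn}b_j,\qquad u_j(x)=|a_jx-b_j|.$$

### 2.1 Active Units

A unit with a large slope and center $\beta_j\in K$ is nearly a step function. Such units give first-order accuracy.

**Proposition 1.** *If $\lambda\ge d$, then whp $\mathcal E(f)\le C(\ell/d)\|f'\|$ for all $f\in H^1(K)$.*

### 2.2 Saturated Units

For $|x|<|\beta_j|$ we have $u_j(x)=|b_j|-\mu_jx$. There, up to a sign and an additive constant, unit $j$ equals

$$\sigma(-u_j(x))=\sum_{n\ge1}(-1)^{n-1}e^{-n|b_j|}e^{n\mu_jx}.\tag{1}$$

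A large output weight therefore turns a nearly constant unit into the exponential $e^{\mu_jx}$. The next estimate limits cancellation among such exponentials.

**Proposition 2.** *Let $2\le k\le N$ be integers, $Y\ge3$ and $0<\delta<1$. Suppose $\Lambda\subset[-N,N]$ has at most $k$ points in every half-open interval of length $k$, and $\nu_0\in\Lambda$ is at distance at least $\delta$ from its other points. Then every $p(y)=\sum_{\nu\in\Lambda}p_\nu e^{\nu y}$ satisfies*

$$|p_{\nu_0}|\le\exp\!\big(C[Ne^{-Y/2}+Y+k\ln(N/\delta)]\big)\,\|p\|_{L^2(-Y,Y)}$$

*with an absolute constant $C$.*

### 2.3 Idea of the Proof

Müntz theory suggests that real exponentials resolve frequency $T$ up to distance $\sum_{|\mu_j|\ge T}1/|\mu_j|$ from the endpoints. For our sample this distance is about $(d/\lambda)\ln(d/T)$. It equals $1$ at $T=d^{1-\kappa}$. Higher frequencies near the origin must be fitted by steps, which explains the error $T^{1-s}/d$.

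The lower bound must also exclude cancellation between active and saturated units with enormous coefficients. We start from a crude bound on all coefficients. We then improve it alternately for active units, by residues at their complex poles, and for saturated units, by Proposition 2.

## 3. Main Results

The first theorem shows what the saturated units achieve.

**Theorem 1.** *Let $d\le\lambda\le\kappa d\ell$ and fix $0<\gamma<1-\kappa$. Whp, every polynomial $q$ of degree at most $d^\gamma$ satisfies $\mathcal E(q)\le\exp(-d^\gamma)\|q\|$.*

The second limits cancellation at a given distance from the endpoints. Throughout, $A\ge2$ is fixed.

**Theorem 2.** *Let $\kappa d\ell\le\lambda\le d^A$. Fix $0<t<1$ and $\gamma>\max\{0,1-\kappa(1-t)\}$. Whp, every network with $\|g\|\le1$ satisfies*

$$|c_j|e^{-u_j(x)}\le\exp(d^\gamma)\qquad(1\le j\le d,\ |x|\le t).$$

Together they lead to matching rates.

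**Theorem 3 (Main Theorem).** *Fix $\kappa,\varepsilon>0$ and $s\ge1$, and put $\vartheta=1+(s-1)(1-\kappa)_+$.*

*(i) If $d\le\lambda\le\kappa d\ell$, then whp $\mathcal E_s\le d^{-\vartheta+\varepsilon}$. If also $\kappa<1$ and $f$ is real-analytic on $K$, then whp $\mathcal E(f)\le\exp(-d^{1-\kappa-\varepsilon})$.*

*(ii) If $\kappa d\ell\le\lambda\le d^A$, then whp $\mathcal E_s\ge d^{-\vartheta-\varepsilon}$.*

*(iii) If $\kappa d\ell\le\lambda\le d^A$ with $\kappa>1$, then for each $f\in C^1(K)$ and $0<t_0<1-1/\kappa$, whp*

$$\mathcal E(f)\ge\frac{c(\kappa,A)}{d}\,\|f'\|_{L^2(-t_0,t_0)}.$$

Fast convergence below the threshold needs both large output weights and small slopes.

**Corollary 1.** *Let $\kappa d\ell\le\lambda\le d^A$ with any $\kappa>0$. Either require $|c_j|\le d^A$, or discard the units with $|a_j|<\theta\lambda$ for a fixed $\theta>0$. Then for each $f\in C^1(K)$, whp the best error is at least $c\|f'\|/d$.*

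**Corollary 2.** *Let the inputs range over $[-1,1]^m$, and draw the hidden parameters uniformly from $[-\lambda,\lambda]^{m+1}$. Take $\kappa,\lambda,t_0$ as in (iii). For each $C^1$ target $f$, whp the best $L^2$ error is at least $c\|\nabla f\|_{L^2([-t_0,t_0]^m)}/d$.*

All proofs are in Appendix A.

### 3.1 Technical Remarks

**Output bias.** The networks of Li et al. have $c_0=0$. Theorem 3 holds for them too. The lower bounds are inherited, and the upper bounds are treated at the end of A.1.

**Tanh.** Since $\tanh t=2\sigma(2t)-1$, the threshold for tanh is $\frac12d\ln d$.

**Tightness.** Parts (i) and (ii) have the same exponent. By Proposition 1, the order $1/d$ in (iii) is correct up to one logarithm.

## 4. Related Work and Further Remarks

Lower bounds for fixed or random features, such as those of Barron (1993) and Hsu et al. (2021), mostly rest on dimension arguments. Attali (2026) gives lower bounds for individual targets and analytic activations, under a bound on the output weights. Mao & Xu (2025) prove a saturation theorem for linearized ReLU$^k$ networks, whose activation has finite smoothness. We know of no earlier lower bound beyond the Kolmogorov width for random sigmoid networks with free output weights.

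The closest upper bound is due to Fu & Wang (2026). In dimension $m\ge2$ they obtain the rate $(d/\ln d)^{-s/m}$ with polynomially bounded output weights. Their slopes have a common magnitude of order $N/\ln N$, where $d\asymp N^m\ln N$. J. Li, Mao & Xu (2026) obtain optimal rates for deterministic parameters. Ming & Yu (2025) prove spectral convergence of univariate random Fourier features, and note that too large a scale worsens their upper bound. Our contribution is the exact scale at which high-order convergence is lost, together with the rate throughout the transition.

Several of our tools are classical. Blaschke products and biorthogonal entire functions are standard in Müntz theory (Luxemburg & Korevaar, 1971; Borwein & Erdélyi, 1995). Fefferman (1994) recovered sigmoid networks from their poles. Condition (E3) below is a finite form of the separation condition of Carleson (1958). Bounding a coefficient by the distance from one random vector to the span of the others is familiar from Rudelson & Vershynin (2008).

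## 5. Comparison with Numerical Experiments

We ran no new simulations. Those of Li et al. use $\lambda\le200$ and up to $10^4$ units, and lie well below the threshold. In their third simulation, deleting the units with small parameters barely changes the fit. Corollary 1 shows that this observation does not extend to $\lambda=\kappa d\ln d$ with $\kappa<1$. There, deleting the small slopes turns stretched-exponential convergence into first-order convergence.

## 6. Conclusion and Discussion

With free output weights, a narrow band leaves no error floor, while a wide band limits the order of convergence. On $[-1,1]$, all accuracy beyond first order on Sobolev balls is lost at $\lambda=d\ln d$. In dimension $m\ge2$ we expect the transition at order $d^{1/m}\ln d$, but we have not proved this.

## Appendix A. Proofs

We use twice that the coefficients of a polynomial $q$ of degree at most $n$, $n\ge1$, have absolute sum at most $C^n\|q\|$. This follows from the Legendre expansion.

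### A.1 The Upper Bounds

**Proof of Proposition 1.** For an interval $I\subset K$, a unit has $|a_j|\ge\lambda/2$ and $\beta_j\in I$ with probability $3|I|/16$. Divide $K$ into $\lfloor d/(4\ell)\rfloor$ intervals of equal length $\Delta$. Whp each contains such a center, and we choose one in each.

For $y\in K$, let $\phi_y(x)=\sigma(|a_j|(x-\beta_j))$, where $j$ is chosen for the interval containing $y$. Then $g=f(-1)+\int_Kf'(y)\phi_y\,dy$ lies in $\mathcal G$, and

$$|1_{x>y}-\phi_y(x)|\le\min\{1,e^{-\lambda(|x-y|-\Delta)/2}\}.$$

Young's inequality gives $\|f-g\|\le(2\Delta+4/\lambda)\|f'\|$. ∎

**Proof of Theorem 1.** Choose $0<\eta<1/4$ with $\gamma<1-\kappa-4\eta$. Put $M=d^{1-\eta}$, $R=d^{1-\kappa-4\eta}$ and

$$S=\{j:\ Rd^\eta\le|a_j|\le M,\ \ \eta\lambda/2\le|b_j|\le(1-\eta/2)\lambda\}.$$

The variable $\mu_j$ is uniform on $[-\lambda,\lambda]$ and independent of $b_j$. Hence each of the sums $\Sigma_\pm=\sum_{j\in S,\ \pm\mu_j>0}2/|\mu_j|$ has variance $o(1)$ and mean

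$$(1-\eta)\frac d\lambda(\kappa+2\eta)\ell\ge(1-\eta)(1+2\eta)>1+\eta/2.$$

So whp $\Sigma_\pm\ge1+\eta/2$. Whp also $|S|\le2M$, and the $\mu_j$ are $d^{-2}$-separated.

*Step 1: exponentials approximate polynomials.* Let $\|h\|=1$, with $h$ orthogonal to $e^{\mu_jx}$ for all $j\in S$. Put $F(z)=\int_Kh(x)e^{zx}dx$. On the right half-plane, $e^{-z}F(z)$ is bounded by $\sqrt2$ and vanishes at the positive $\mu_j$, $j\in S$. For $\operatorname{Re}z\ge0$, $|z|\le R$ and $\mu\ge Rd^\eta$,

$$\ln\Big|\frac{z-\mu}{z+\mu}\Big|\le-\frac{2\mu\operatorname{Re}z}{|z+\mu|^2}\le-\frac{2\operatorname{Re}z}{\mu(1+d^{-\eta})^2}.$$

Divide by the Blaschke product, and argue in the same way on the left half-plane. This gives $|F(z)|\le\sqrt2e^{-\eta|\operatorname{Re}z|/4}$ for $|z|\le R$. Poisson's inequality for $\ln|F|$ then gives $|F|\le e^{-cR}$ on $|z|\le R/2$.

By Cauchy's estimate, $|\int hx^k|\le e^{-cR}$ for $k\le R/2$. Since $d^\gamma=o(R)$, we get $|\langle h,q\rangle|\le e^{-cR/2}\|q\|$. The orthogonal projection $p=\sum_Sp_je^{\mu_jx}$ of $q$ therefore satisfies $\|q-p\|\le e^{-cR/2}\|q\|$.

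*Step 2: units approximate exponentials.* Put $\delta=1/(2M)$. Apply to $p$ the operators $\phi\mapsto\phi(\cdot+\delta)-e^{\mu_k\delta}\phi$ for all $k\in S\setminus\{j\}$, and take the norm on $[-1,0]$. Only the $j$th term survives, so

$$|p_j|e^{-M}d^{-3|S|}\le3^{|S|}\|p\|.$$

Thus $|p_j|\le e^{o(\lambda)}\|q\|$. The function $e^{|b_j|}\sigma(\mu_jx-|b_j|)$ lies in $\mathcal G$, and by (1) it differs from $e^{\mu_jx}$ on $K$ by at most $e^{2M-\eta\lambda/2}$. Substituting it into $p$ costs at most $e^{-c\lambda}\|q\|$. ∎

**Proof of Theorem 3(i).** For $\kappa\ge1$, use Proposition 1. For $\kappa<1$, take $0<\gamma<1-\kappa$. Jackson's theorem gives a polynomial $q$ of degree at most $d^\gamma$ with

$$\|(f-q)'\|\le Cd^{-\gamma(s-1)}\|f\|_{H^s},\qquad \|q\|\le C\|f\|_{H^s}.$$

Apply Theorem 1 to $q$ and Proposition 1 to $f-q$. For analytic $f$, use instead Bernstein's estimate $\|f-q\|\le Ce^{-cd^\gamma}$. Finally take $\gamma$ close to $1-\kappa$. ∎

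These approximants have $|c_0|\le\exp((1-\eta/2+o(1))\lambda)$. Whp some unit has $b_j+|a_j|\le-(1-\eta/4)\lambda$, and so is within $e^{-(1-\eta/4)\lambda}$ of $1$ on $K$. It can replace the output bias at cost $e^{-c\lambda}$.

### A.2 Proposition 2

Multiplying $p$ by $e^{\theta y}$ with $|\theta|\le1/2$ costs at most $e^Y$, so we may assume $\nu_0\in\mathbb Z$. In each block $[nk,(n+1)k)$, match the points $\nu\in\Lambda$ injectively to integers $\hat\nu$ of that block, with $\hat\nu_0=\nu_0$. Then $|\nu-\hat\nu|\le k$ and $|\hat\nu|\le3N$.

*Integer exponents.* Let $q(w)=\sum_{|n|\le3N}q_nw^n$ and $B=e^{Y-1}$. Let $G$ be the Green function of the complement of $[2,B+B^{-1}]$ with pole at infinity. The function $\ln|q(w)|-3NG(w+w^{-1})$ is subharmonic off $\{0\}\cup[B^{-1},B]$, and bounded above near $0$ and $\infty$. It is therefore at most $\ln\max_{[B^{-1},B]}|q|$. On the unit circle,

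$$G(w+w^{-1})\le G(-2)=\operatorname{arccosh}\Big(1+\frac8{B+B^{-1}-2}\Big)\le Ce^{-Y/2}.$$

Hence $|q_{\nu_0}|\le\exp(CNe^{-Y/2})\max_{|y|\le Y-1}|q(e^y)|$.

By Hahn–Banach, the functional $q\mapsto q_{\nu_0}$ is represented by a measure on $[1-Y,Y-1]$ of at most that norm. Convolve this measure with $e^{-\nu_0y}1_I$, where $I=[0,1]$ if $\nu_0\ge0$ and $I=[-1,0]$ otherwise. We obtain $h\in L^2(-Y,Y)$ of norm at most $\exp(CNe^{-Y/2})$. Its transform $F(z)=\int he^{zy}dy$ equals $1$ at $\nu_0$ and vanishes at the other integers in $[-3N,3N]$.

*Moving the zeros.* The function

$$\tilde F(z)=F(z)\prod_{\nu\ne\nu_0}\frac{z-\nu}{z-\hat\nu}$$

is entire of type at most $Y$ and vanishes on $\Lambda\setminus\{\nu_0\}$. On the line $\operatorname{Re}z=1/2$, the product has modulus at most $\prod(1+k/|\hat\nu-1/2|)\le N^{Ck}$. By the Paley–Wiener theorem, $\tilde F$ is the transform of some $\tilde h\in L^2(-Y,Y)$ whose norm is at most $e^YN^{Ck}$ times that of $h$. The counting and separation hypotheses give

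$$|\tilde F(\nu_0)|^{-1}\le\prod_{\nu\ne\nu_0}\Big(1+\frac k{|\nu-\nu_0|}\Big)\le(N/\delta)^{Ck}.$$

Now apply Cauchy–Schwarz to $p_{\nu_0}\tilde F(\nu_0)=\int p\tilde h$. ∎

### A.3 Theorem 2

We prove all lower bounds under the following weaker assumption, which is needed for Corollary 2.

**(H)** The pairs $(a_j,b_j)$ are i.i.d., and $\kappa d\ell\le\lambda\le d^A$. The slope $a_j$ is uniform on $[-\lambda,\lambda]$. The bias $b_j$ is independent of $a_j$, has density at most $1/(2\lambda)$, and satisfies $|b_j|\le A\lambda$.

Put $\alpha_j=\pi/|a_j|$ and $z_j=\beta_j+i\alpha_j$. The term $c_j\sigma(a_jz-b_j)$ has simple poles at $\beta_j+in\alpha_j$, $n$ odd, each with residue $c_j/a_j$. Whp the following hold for all $j$:

- **(E1)** $|a_j|\ge1$.
- **(E2)** If $|\beta_j|\le1$, then $|a_j|\ge d^{1/3}$.
- **(E3)** $\prod_{k\ne j}|z_j-z_k|/|z_j-\bar z_k|\ge d^{-2}$.

The first two follow from union bounds. For the third, condition on $z_j$ and note that

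$$\frac{|z_j-\bar z_k|}{|z_j-z_k|}-1\le\frac{4\alpha_j\alpha_k}{|z_j-z_k|\,|z_j-\bar z_k|}.$$

By Cauchy–Schwarz, the integral of the right side over $\beta_k\in\mathbb R$ is at most $4\pi^2|a_k^2-a_j^2|^{-1/2}$. The pair $(|a_k|,\beta_k)$ has density at most $|a_k|/(2\lambda^2)$, so the left side has mean at most $4\pi^2/\lambda$. The reciprocal of the product in (E3) thus has mean at most $e^{4\pi^2d/\lambda}\le2$. Markov's inequality and a union bound give (E3).

Let $P(t,T)$ denote the statement that $\|g\|\le1$ implies $|c_j|e^{-u_j(x)}\le e^T$ for all $j\ge1$ and $|x|\le t$.

#### Step 1: A crude bound

**Lemma 1.** *Whp, $P(1,d\ell^3)$ holds.*

We use Cartan's minimum modulus estimate (Levin, 1996, Lecture 11). Suppose $F$ is holomorphic on $|w|\le4e$ and $|F(0)|=1$. Then for small $\delta$, we have $\ln|F|\ge-C\ln(1/\delta)\ln\max|F|$ on $|w|\le2$, outside discs whose radii sum to at most $\delta$.

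*Proof.* Cover $K$ by $O(\lambda)$ subintervals of half-length $1/(4\lambda)$. Fix the midpoint $x_0$ of one of them and an index $j$, and condition on the other units.

Choose a polynomial $h$ of degree at most $d$ with $\|h\|=1$, such that the functional $\phi\mapsto\int_Kh(y)\phi(x_0+y/(4\lambda))\,dy$ annihilates constants and the other $d-1$ units. Since $\int h^2=1$, some moment $m_k=\int hy^k$ with $1\le k\le d$ has $|m_k|\ge C^{-d}$. Put

$$F_v(w)=\int_Kh(y)\,\sigma(v+wy/4)\,dy.$$

At $v=a_jx_0-b_j$ and $w=a_j/\lambda$ we have $|c_jF_v(w)|\le2\sqrt\lambda\,\|g\|$. Since $\int h=0$, we also have $|F_v|\le Ce^{-|v|}$ on $|w|\le12$, where $F_v$ is holomorphic. Moreover $F_v^{(k)}(0)=4^{-k}m_k\sigma^{(k)}(v)$.

Write $\xi=e^{-|v|}$. Induction on $k$ gives

$$|\sigma^{(k)}(v)|=\frac{\xi\,|A_k(\xi)|}{(1+\xi)^{k+1}},$$

where $A_k$ is a polynomial of degree less than $k$ with $A_k(0)=1$. Factor it as $\prod_n(1-\xi/\xi_n)$, and put $\delta=\lambda^{-3}$. Outside a set of $v$ of length at most $4d\delta$, every factor has modulus at least $\delta/2$.

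For such $v$, Cauchy's estimate gives a point $|w_0|\le1$ with $|F_v(w_0)|\ge e^{-|v|-Cd\ell}$. Cartan's estimate about $w_0$ then gives $|F_v(w)|\ge e^{-|v|-Cd\ell^2}$ on $[-1,1]$, outside a set of length $2\delta$.

The pair $(w,v)$ has density at most $1/(4\lambda)$, and $|v|\le(A+1)\lambda$. So the exceptional probability is $O(\delta)$. Take a union bound over $j$ and $x_0$, and note that $u_j$ varies by at most $1$ on each subinterval. ∎

#### Step 2: Active units

**Lemma 2.** *Fix $0<t'<t\le1$. Assume (E1)–(E3) and $P(t,T)$, where $\ell^2\le T\le d\ell^3$. Let $\|g\|\le1$.*

*(a) If $|\beta_j|\le t'$, then*

$$\ln|c_j|\le C_0\ell\ln(2\lambda/|a_j|)+CT/|a_j|,$$

*where $C_0\ge2A$ depends only on $A$.*

*(b) Let $g_*$ be obtained from $g$ by deleting the units with $|\beta_j|\le t'$ and $|a_j|\ge T$. Then $g_*$ is holomorphic and bounded by $e^{C\ell^2}$ on $|z|\le1/T$.*

*Proof.* At most $d\lambda$ poles have modulus at most $2$. Choose $r\in[(t+t')/2,t]$ so that the circle $|z|=r$ is at distance at least $\lambda^{-3}$ from them. At that distance from the poles of $\sigma$,

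$$|\sigma(\zeta)-1_{\operatorname{Re}\zeta>0}|\le C\lambda^3e^{-|\operatorname{Re}\zeta|}.$$

Units with $|\beta_j|\le t$ have $|c_j|\le e^T$. For the others, the indicator with $\zeta=a_jz-b_j$ is constant on $|\operatorname{Re}z|\le t$. So on the circle and on $[-t,t]$, the function $g$ is within $d^Ce^T$ of a single constant. The condition $\|g\|\le1$ bounds this constant, and hence $|g|\le d^Ce^T$ on the circle.

On the upper half-disc $D$ of radius $r$, put $W(z)=((r+z)/(r-z))^{iT}$. Then

$$|W(x+iy)|=\exp\Big(-T\arctan\frac y{r+x}-T\arctan\frac y{r-x}\Big).$$

This decreases in $y$, equals $1$ on the diameter, and equals $e^{-\pi T/2}$ on the arc. In particular $|gW|\le1$ on the arc.

Let $L=\lceil4\ell\rceil$, and put $w_k=|c_kW(z_k)/a_k|$ for $z_k\in D$. If there are such $k$, choose $j$ among them to maximize $w_j\alpha_j^{-L}$, and set

$$Q(z)=\Big(\frac{z_j-\bar z_j}{z-\bar z_j}\Big)^{2L}\prod_{k\ne j}\frac{z-z_k}{z-\bar z_k}.$$

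By (E3), $|Q(z_j)|\ge d^{-2}$. On the upper half-plane, $|Q(z)|\le\min\{4^L,(\alpha_j/\operatorname{Im}z)^L\}$.

Apply the residue theorem to $gWQ$ on $D$. The corners cause no difficulty, because the integrand is bounded near them. The poles $z_k$ with $k\ne j$ are cancelled. If $\beta_k+in\alpha_k\in D$ with $n\ge3$, then $z_k\in D$, and the residue has modulus at most

$$w_k\big(\alpha_j/(n\alpha_k)\big)^L\le n^{-L}w_j.$$

These residues total at most $2d3^{-L}w_j\le d^{-2}w_j/2$. The boundary integral, divided by $2\pi$, has modulus at most $4^L$. Hence $w_j\le2d^24^L$. By maximality and $\alpha_j\ge\pi/\lambda$,

$$w_k\le2d^2(4\lambda/|a_k|)^L\le e^{C\ell^2}\qquad(z_k\in D).\tag{2}$$

If $|\beta_k|\le t'$, then (E2) gives $z_k\in D$, and $|W(z_k)|\ge e^{-CT\alpha_k}$. This proves (a).

For (b), the deleted coefficients are at most $e^{C\ell^2}$ by (a). So the integral of $|g_*W|$ over $\partial D$ is at most $e^{C\ell^2}$. By (2), the same bound holds for the sum of the moduli of its residues in $D$. Every pole of $g_*$ has modulus at least $3/T$, and $|W(z)|\ge c$ for $|z|\le r_0=2/T$. Cauchy's formula and conjugate symmetry give

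$$|g_*(z)|\le e^{C\ell^2}/|\operatorname{Im}z|\qquad(|z|\le r_0).$$

On $|z|=r_0$ we have $|z^2-r_0^2|=2r_0|\operatorname{Im}z|$. The maximum principle for $(z^2-r_0^2)g_*(z)$ proves (b). ∎

#### Step 3: Saturated units

**Lemma 3.** *Fix $0<t_1<t\le1$. Whp, $P(t,T)$ implies $P(t_1,T')$ in each of these cases:*

*(a) $T=d\ell^3$ and $T'=d$;*

*(b) $T=d^\gamma$ and $T'=d^{\gamma'}$, where $0<\gamma'<\gamma\le1$ are fixed, $\gamma-\gamma'\le1/4$, and $t-t_1>(\gamma-\gamma')/\kappa$.*

*Proof.* Fix a small $\eta>0$, and put $t'=t-\eta$, $t''=t-2\eta$ and $R=2T/\eta$. Let $\|g\|\le1$. Call a unit *inner* if $|\beta_j|\le t'$, and *outer* otherwise. By Lemma 2(a) and (E2), inner units satisfy

$$\ln|c_j|\le C\ell^2+CTd^{-1/3}=o(T').\tag{3}$$

For an outer unit and $|x|\le t''$,

$$u_j(x)\ge\eta\max\{|a_j|,|b_j|\},\qquad |c_j|e^{-u_j(x)}\le e^{T-\eta|a_j|}.\tag{4}$$

The second inequality follows by moving $x$ a distance $\eta$ toward $\beta_j$.

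Expand the outer units by (1), and keep the terms $(j,n)$ with

$$|a_j|\le R,\qquad(n-1)\max\{|a_j|,|b_j|\}\le R.\tag{5}$$

The series alternate, so by (4) the error on $[-t'',t'']$ is at most $e^{-T}$ per unit. The kept terms and the constants form an exponential sum $p$ with exponents in $[-2R,2R]$. By (3), $\|p\|_{L^2(-t'',t'')}\le e^{o(T')}$.

*Counting exponents.* The expected number of pairs satisfying (5) with $n\mu_j$ in an interval $I$ is at most $H|I|/(2\kappa\ell)$, where

$$H=1+\sum_{n\ge2}\frac1n\min\Big\{1,\frac R{(n-1)\lambda}\Big\}.$$

We have $H=O(\ln\ell)$ in case (a) and $H=1+o(1)$ in case (b). Put

$$\rho=\frac{(1+\eta)H}{2\kappa\ell},\qquad k=\lceil\ell^{10}\rceil.$$

An interval of length $(k+1)/\rho$ has expected count at most $(k+1)/(1+\eta)$. A single unit can contribute more than $1+\ell^7$ to it only if $|a_j|\le C\ell^4$ and $|b_j|\le Cd\ell^{-4}$. Such a unit exists with probability $O(d^2/\lambda^2)=o(1)$.

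Truncate each unit's contribution at $1+\ell^7$. By Chernoff's inequality, the truncated count exceeds $k-1$ with probability at most $e^{-c\ell^3}$. Take a union bound over the intervals with endpoints in $\rho^{-1}\mathbb Z$ that meet $[-2R,2R]$. Whp, every interval of length $k/\rho$ then contains at most $k$ exponents of $p$, including the exponent $0$.

By (E1), condition (5) forces $n\le d^2$. A union bound over triples $(j,j',n)$, together with (E1), shows that whp each $\mu_j$ is at distance at least $d^{-4}$ from all other exponents.

*Applying Proposition 2.* Take $Y=2\ln(T/T')+C'$, with $C'$ a large absolute constant, and let $|x|\le t''-\rho Y$. Apply Proposition 2 to $y\mapsto p(x+\rho y)$, with $N=\lceil T\rceil$ and $\delta=d^{-5}$. For a kept outer unit, the coefficient at $\rho\mu_j$ is $\pm c_je^{-u_j(x)}$. Hence

$$\ln|c_j|-u_j(x)\le CTe^{-Y/2}+C\ell^{11}+o(T')\le T'.$$

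The other units satisfy this bound by (3) or (4). Finally, $\rho Y=o(1)$ in case (a), and $\rho Y=(1+\eta)(\gamma-\gamma')/\kappa+o(1)$ in case (b). For small $\eta$ we therefore have $t''-\rho Y\ge t_1$. ∎

**Proof of Theorem 2.** We may assume $\gamma<1$. Apply Lemma 1, then Lemma 3(a), then Lemma 3(b) four times with decrements $(1-\gamma)/4$. The total loss in $t$ can be made arbitrarily close to $(1-\gamma)/\kappa$, which is less than $1-t$. ∎

### A.4 Theorem 3(ii), (iii) and the Corollaries

Divide $K$ into *cells* of length $1/d$, and put $B=C_0+2A+5$. Call a cell *quiet* if

$$u_j(x)>B\ell\ln(2\lambda/|a_j|)$$

for all $j$ and all $x$ in it. Call a term of $g$ *tame* if $\ln|c_j|\le(C_0+1)\ell\ln(2\lambda/|a_j|)$. Since $\sigma'(u)\le e^{-|u|}$, any sum of tame terms has derivative at most $1/d$ in modulus on a quiet cell. The terms deleted in Lemma 2(b) are tame.

**Lemma 4.** *There is $p_0=p_0(\kappa,A)>0$ such that, among any given $M$ consecutive cells, at least $p_0M$ are quiet with probability $1-O(M^{-1/2})$.*

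*Proof.* Given $v=|a_j|/\lambda$, unit $j$ violates the condition on a given cell with probability at most $C\ln(2/v)/d$. So a cell is quiet with probability at least $(1-C/d)^d\ge2p_0$.

Violating the condition on two cells with $n\ge1$ cells between them requires $vn\le C\ln(2/v)$, and hence $v\le Cn^{-2/3}$. For one unit this has probability at most $Cn^{-1/2}/d$. By independence of the units, the covariance of the two quietness indicators is at most $d$ times this. The number of quiet cells thus has variance $O(M^{3/2})$, and Chebyshev's inequality applies. ∎

We also use the elementary inequality

$$\min_I|\phi'|^2\le12d^3\|\phi\|_{L^2(I)}^2\tag{6}$$

for a real $C^1$ function $\phi$ on a cell $I$. It holds because $|\phi(x)|\ge|x-x_0|\min_I|\phi'|$, where $x_0$ minimizes $|\phi|$ on $I$.

**Proof of (ii).** Fix $(1-\kappa)_+<\gamma<1$ and put $T=d^\gamma$. By Theorem 2, whp $P(t,T)$ holds for a small fixed $t$. Let $k=\lceil\ell^3\rceil$ and $\omega=40kT$. Take

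$$f(x)=\psi(Tx)\sin\omega x,$$

where $0\le\psi\le1$ is smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/4,1/4]$. Then $\|f\|_{H^s}\le C\omega^sT^{-1/2}$. The best approximant $g$ has $\|g\|\le\|f\|\le1$.

By Lemma 2(b), on $|x|\le1/(4T)$ the function $g_*'$ is within $1$ of its Taylor polynomial $q$ of degree $k$. So $|g'-q|\le2$ on the quiet cells there.

Consider the $2k+2$ intervals $|\omega x-n\pi|\le\pi/3$, for $0\le n\le2k+1$. They lie in $|x|\le1/(4T)$. On them $|f'|\ge\omega/2$, with alternating signs. By Lemma 4, whp each contains at least $cd/\omega$ quiet cells.

The polynomial $q$ changes sign at most $k$ times, so $f'q\le0$ throughout one of these intervals. On its quiet cells, $|f'-g'|\ge\omega/4$. Summing (6) gives $\|f-g\|^2\ge c\omega/d^2$. Therefore

$$\mathcal E_s\ge c\,k^{1/2-s}\,d^{-1-\gamma(s-1)}.$$

Take $\gamma$ close to $(1-\kappa)_+$. ∎

**Proof of (iii).** We may assume $\|f\|\le1$. Let $g$ be the best approximant. Choose $t<1-1/\kappa$ and $\eta>0$ with $t''=t-2\eta>t_0$. Fix $0<\gamma<\min\{1/40,(t''-t_0)/5\}$, and put $T=d^\gamma$. By Theorem 2, whp $P(t,T)$ holds. Use the notation from the proof of Lemma 3, and put $J=[-t'',t'']$.

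*Step 1: the derivative on quiet cells.* By (E2) and Lemma 2(a), all inner terms are tame. Whp no unit has both $|a_j|\le R$ and $|b_j|\le R$, since $dR^2/\lambda^2\to0$. Using (4) and $|\sigma'(u)-e^{-u}|\le2e^{-2u}$ for $u\ge0$, we obtain, uniformly on the quiet cells in $J$,

$$g'=p+o(1),\qquad p(x)=\sum_{|a_j|\le R}p_je^{\mu_jx},\qquad|p_j|\le Re^T.$$

On $J$, the sum $p$ is uniformly within $o(1)$ of a Taylor polynomial $q$ of degree at most $CT$.

*Step 2: from quiet cells to $J$.* Suppose $\|f-g\|\le X/d$ for a constant $X$. Split $J$ into $\lceil d^{1/10}\rceil$ blocks of equal length $\Delta$. By Lemma 4, whp every block contains at least $p_0d\Delta/2$ quiet cells. In each block, apply (6) to $f-g$ on the quiet cell with the least error. This gives one point $x_n$ per block such that

$$\Big(\sum_n\Delta|f'(x_n)-q(x_n)|^2\Big)^{1/2}\le C_1X+o(1),\qquad C_1=(24/p_0)^{1/2}.$$

In particular $|q(x_n)|\le C\Delta^{-1/2}$. Markov's polynomial inequality gives $\max_J|q'|\le CT^2\max_J|q|$. Since $T^2\Delta\to0$, it follows that $\max_J|q|\le C\Delta^{-1/2}$. So $q$ varies by at most $CT^2\Delta^{1/2}=o(1)$ on each block. As $f'$ is uniformly continuous,

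$$\|f'-p\|_{L^2(J)}\le C_1X+o(1).\tag{7}$$

*Step 3: removing $p$.* Let $\tau_j$ be the symmetric triangular probability density on $[-4/|a_j|,4/|a_j|]$. Let $\chi$ be the convolution of the measures $\tau_j-a_j^{-2}\tau_j''$ over all $j$ with $|a_j|\le R$. Then $\chi*p=0$, and

$$\hat\chi(\xi)=\prod_{|a_j|\le R}\Psi(\xi/a_j),\qquad\Psi(y)=(1+y^2)\frac{\sin^2y\cos^2y}{y^2}.$$

We have $0\le\Psi\le1$. For $|y|\le1$ use $\cos^2y\le1/(1+y^2)$, and otherwise use $\sin^2y\cos^2y\le1/4$. Also $1-\Psi(y)\le Cy^2$.

The sum $\sum_{|a_j|\ge1}a_j^{-2}$ has mean at most $d/\lambda=o(1)$. The sum $\sum_{1\le|a_j|\le R}|a_j|^{-1}$ has mean at most $\gamma+o(1)$ and variance $o(1)$. With (E1), it follows that whp $\chi$ is supported in $[-5\gamma,5\gamma]$ and $1-\hat\chi(\xi)\le o(1)\xi^2$.

Convolution with $\chi$ is therefore a contraction of $L^2(\mathbb R)$, and $\chi*(f'1_J)\to f'1_J$ in $L^2$. On $[-t_0,t_0]$ we have $\chi*(f'1_J)=\chi*((f'-p)1_J)$. Thus (7) gives

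$$\|f'\|_{L^2(-t_0,t_0)}\le C_1X+o(1).$$

If the left side is positive, this is impossible for $X=\|f'\|_{L^2(-t_0,t_0)}/(2C_1)$. If it is zero, there is nothing to prove. ∎

**Proof of Corollary 1.** Choose $J=[-t'',t'']$ with $t''<1$ and $\|f'\|_{L^2(J)}\ge\|f'\|/2$. If $|c_j|\le d^A$, every term is tame.

If the small slopes are discarded, normalize $\|f\|\le1$ and let $g$ be the best approximant from the remaining units. Apply Theorem 2 with $t''<t<1$ and some $\gamma<1$, and put $\eta=(t-t'')/2$. Every remaining slope exceeds both $T=d^\gamma$ and $R=2T/\eta$. So the inner terms are tame, and by (4) the outer terms have total derivative $o(1)$ on $J$.

In both cases $g'=o(1)$ on the quiet cells in $J$. Step 2 above, with $p=q=0$, gives the claim. ∎

**Proof of Corollary 2.** Order the coordinates so that $\partial_1f$ has the largest norm on $[-t_0,t_0]^m$. For fixed $x'=(x_2,\dots,x_m)$, the restriction of the network to the first coordinate satisfies (H), with $\max\{A,m\}$ in place of $A$. By (iii), whp the best squared error on that line is at least

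$$c^2d^{-2}\|\partial_1f(\cdot,x')\|_{L^2(-t_0,t_0)}^2.$$

By dominated convergence and Markov's inequality, the set of $x'$ where this fails has measure $o(1)$ whp. Integrate over the remaining $x'$. ∎
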